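# Exact Thresholding for the Graphical Lasso With Nonconvex and Nonseparable Penalties

Claude

*Autonomous unpublished manuscript*

We study sparse inverse covariance estimation by penalized Gaussian likelihood. Under the $\ell_1$ penalty, the connected components of the estimate are known to be those of the thresholded sample covariance matrix. We extend this rule beyond separable penalties and beyond convex ones. For every symmetric convex penalty, including the sorted $\ell_1$ norm, the components are obtained by thresholding at a single level. For weakly convex penalties such as SCAD and MCP, the rule remains necessary and sufficient at every stationary point, provided that the concavity is at most a constant times $k^{-2}$, where $k$ is the largest block size. The total number of variables plays no role. Every nonzero concave penalty, including $\ell_0$, has a positive threshold, again free of the dimension, at which screening is safe for the global solution. The nonconvex results rest on a new inequality, whose dependence on $k$ is optimal.

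**Key Words:** Global optimality; Inverse covariance estimation; Nonconvex penalty; Screening; Single linkage; SLOPE.

## 1. INTRODUCTION

The conditional independence graph of a Gaussian vector is given by the zeros of its inverse covariance matrix. When the number of variables $p$ is large, this matrix is usually estimated by penalized likelihood. Let $S\succeq0$ be the sample covariance matrix, which may be singular. Fix a diagonal penalty $\alpha>0$, and put
$$\ell(\Theta)=-\log\det\Theta+\operatorname{tr}(S\Theta)+\alpha\operatorname{tr}\Theta .$$
Writing $x(\Theta)=(\Theta_{ij})_{i<j}$, we consider the problem
$$\min_{\Theta\succ0}\ \ell(\Theta)+2P\{x(\Theta)\}. \tag{1.1}$$
A *solution* always means a global minimizer. The graphical lasso (Yuan and Lin 2007; Friedman, Hastie, and Tibshirani 2008) has $P(x)=\lambda\|x\|_1$ and $\alpha=\lambda$.

Witten, Friedman, and Simon (2011, Theorem 2) and Mazumder and Hastie (2012) proved that the graphical lasso solution is block diagonal for a given partition exactly when $|S_{ij}|\le\lambda$ across the blocks. Its components are therefore single linkage clusters (Tan, Witten, and Shojaie 2015). Analogous rules are known for the elastic net (Atchadé, Mazumder, and Chen 2015), for jointly estimated graphs (Danaher, Wang, and Witten 2014; Yang et al. 2015; Wang, Liu, and Liu 2026), and for other convex losses (Vu 2018). Finer structure within a block is available under further assumptions (Fattahi and Sojoudi 2019; Wang, Ying, and Palomar 2023).

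Two kinds of penalty cause difficulty. The first couples all the edges to one another, as SLOPE does (Bogdan et al. 2015), so that no single tuning parameter is available as a threshold. The second is nonconvex, such as SCAD (Fan and Li 2001), MCP (Zhang 2010), or $\ell_0$. The usual proof constructs a block diagonal stationary point, and without convexity a better point might connect the blocks.

Zhu, Shen, and Pan (2014) used a partition rule inside a difference-of-convex algorithm, each step of which is convex. Loh and Wainwright (2017) restored convexity by constraining the spectral norm of $\Theta$. Without a constraint, their argument can be applied through the bound $\operatorname{tr}\Theta\le p/\alpha$, but it then allows concavity only of order $p^{-2}$.

In this article we treat both kinds of penalty with one theorem, which contains the graphical lasso rule as a special case. To our knowledge, it gives the first exact thresholding rule for general symmetric convex penalties, and the first dimension-free one for unconstrained SCAD and MCP. Section 2 contains the theorem, and Section 3 turns it into two algorithms. Section 4 examines the dependence on the block size, and Section 5 concludes.

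## 2. A NECESSARY AND SUFFICIENT CONDITION

Let $\gamma\in(0,\infty]$, with $1/\infty=0$. Call a finite penalty $P$ with $P(0)=0$ *$\gamma$-admissible* if

- $P$ is unchanged by permutations and sign changes of its coordinates;
- $P$ is nondecreasing in each $|x_e|$;
- $P(x)+\|x\|_2^2/(2\gamma)$ is convex.

The lasso, the elastic net, and SLOPE are $\infty$-admissible. MCP is the penalty $\sum_e\rho(|x_e|)$ with $\rho'(t)=(\lambda-t/\gamma)_+$, and is $\gamma$-admissible. SCAD with shape parameter $a$ is $(a-1)$-admissible.

We write $z\in\partial P(x)$ when $z+x/\gamma$ is a subgradient at $x$ of the convex function above. A matrix $\Theta\succ0$ is *stationary* if
$$Z:=\Theta^{-1}-S-\alpha I\ \text{ has zero diagonal, and }\ x(Z)\in\partial P\{x(\Theta)\}. \tag{2.1}$$
Because $\alpha>0$, the objective has compact sublevel sets. So a solution exists, and every solution is stationary. For stationary $\Theta$, define
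$$\tau_-=\max_{i<j:\ \Theta_{ij}=0}|Z_{ij}|,\qquad \tau_+=\min_{i<j:\ \Theta_{ij}\ne0}\big(|Z_{ij}|+|\Theta_{ij}|/\gamma\big),$$
where an empty maximum is $0$ and an empty minimum is $\infty$.

**Lemma 1.** *Let $P$ be $\gamma$-admissible and $\Theta$ stationary. Then $Z_{ij}\Theta_{ij}\ge0$ for all $i,j$, and $\tau_-\le\tau_+$. If $P(x)=\sum_e\rho(|x_e|)$ and $\lambda=\rho'(0+)$, then $\tau_-\le\lambda\le\tau_+$.*

**Proof:** Put $x=x(\Theta)$ and $z=x(Z)$. For all $y$,
$$P(y)\ge P(x)+z^T(y-x)-\|y-x\|_2^2/(2\gamma).$$
Moving a nonzero $x_e$ slightly toward zero cannot increase $P$, so $z_ex_e\ge0$.

Next let $x_e\ne0$ and $x_f=0$. Obtain $y$ from $x$ by setting $y_e=0$ and $y_f=\pm|x_e|$, with the sign chosen so that $z_fy_f\ge0$. Then $P(y)=P(x)$, and the display gives $|z_f|\le|z_e|+|x_e|/\gamma$. This is the standard rearrangement argument for symmetric convex functions.

The last claim holds because $\rho(|t|)+t^2/(2\gamma)$ is convex, with subdifferential $[-\lambda,\lambda]$ at zero. □

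Let $C_1,\dots,C_K$ partition the variables into blocks of size at most $k$. Write $S_a$ and $\Theta_a$ for the diagonal blocks, $\ell_a$ for the function $\ell$ formed from $S_a$, and $\sum_\times$ for a sum over ordered pairs $(i,j)$ in different blocks. With $\sigma=\max_iS_{ii}$, set
$$L=1+\log(1+\sigma/\alpha),\qquad b=\frac{2kL}{\alpha},\qquad \gamma_0(k,\tau)=b^2\Big(8+\frac{20\alpha}{\tau}\Big). \tag{2.2}$$

Theorem 1 shows that a penalty on the *small* entries between blocks is enough to keep the blocks apart. Entries larger than $\gamma\tau$ may be left unpenalized, and the penalty inside the blocks is essentially arbitrary.

**Theorem 1.** *Suppose that $\tau>0$, that $|S_{ij}|\le\tau$ across the blocks, and that $\gamma_0(k,\tau)<\gamma<\infty$. Let $P_1,\dots,P_K$ be any nonnegative functions that vanish on diagonal matrices, and put $f_a=\ell_a+P_a$ and $f_a^*=\inf f_a$. Then every $\Theta\succ0$ satisfies*
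$$\ell(\Theta)+\sum_aP_a(\Theta_a)+\sum\nolimits_\times\big(\tau|\Theta_{ij}|-\Theta_{ij}^2/\gamma\big)_+\ \ge\ \sum_af_a^*. \tag{2.3}$$
*The inequality is strict unless $\Theta$ is block diagonal.*

**Proof:** Put $u_{ij}=\min(\tau,|\Theta_{ij}|/\gamma)$, so that the penalty on a pair in different blocks is $(\tau-u_{ij})|\Theta_{ij}|$. We split the discounts $u_{ij}$ into two parts. A part with small row sums is absorbed by the curvature of the log determinant, and the rest by the positive semidefiniteness of $S$.

*Step 1: splitting the discounts.* Call block $a$ *light* if $\operatorname{tr}\Theta_a\le b$, and *heavy* otherwise. For a light block, let $h_a$ be the least $h\ge0$ such that
$$\sum_{i\in C_a,\ j\notin C_a}(2u_{ij}-h)_+\le\frac1{8b}. \tag{2.4}$$
For a heavy block, let $h_a=\infty$. Order the blocks so that $h_1\le\dots\le h_K$. For $i\in C_a$ and $j\in C_c$ with $a<c$, define
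$$n_{ij}=(2u_{ij}-h_a)_+,\qquad N_{ij}=-n_{ij}\operatorname{sign}(\Theta_{ij}).$$
All other entries of $N$ are zero. Thus $N$ is strictly block upper triangular, and its rows in heavy blocks vanish.

Let $M=\sum2u_{ij}n_{ij}$, summed once over each such pair. Let $\nu_a$ be the sum of squares of the entries in the rows of $N$ indexed by $C_a$. From (2.4) and $n_{ij}\le2u_{ij}\le2\tau$,
$$\nu_a\le\min\Big(\frac1{64b^2},\frac{\tau}{4b}\Big),\qquad \sum_a\nu_a\le M. \tag{2.5}$$

If $0<h_a<\infty$, then (2.4) holds with equality at $h_a$. Each pair with one end in $C_a$ has $n\ge(2u-h_a)_+$, and therefore $h_a(2u-h_a)_+\le2un$. A pair meets two blocks, so summing gives $\sum_{a\text{ light}}h_a\le16bM$.

Define $q_a\in[0,1]$ by
$$q_a^2=\min\{1,\ \max(h_a/\tau,\ 4b\nu_a/\tau)\}.$$
Heavy blocks have $q_a=1$. By (2.5) and the bound just proved,
$$q_a^2\ge4b\nu_a/\tau,\qquad \sum_{a\text{ light}}q_a^2\le20bM/\tau. \tag{2.6}$$

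*Step 2: the log determinant.* Let $A$ be block diagonal, with $A_a=\Theta_a^{-1}$ on light blocks and $A_a=(\alpha/2)I$ on heavy blocks. Then $A^{-1}\preceq bI$. Let $E=NA^{-1}N^T$, let $E^\circ$ be its block diagonal part, and put
$$Y_1=(A+2N)A^{-1}(A+2N)^T,\qquad Y_2=A-4E^\circ,$$
$$Y=\tfrac12(Y_1+Y_2)=A+N+N^T+2(E-E^\circ).$$

Block triangularity gives $Y_1\succ0$ and $\det Y_1=\det A$. The positive semidefinite matrix $4A_a^{-1/2}E_aA_a^{-1/2}$ has trace at most $4b^2\nu_a\le1/16$. Hence $Y_2\succ0$, and the bound $\log(1-t)\ge-2t$ on $[0,1/2]$ gives $\log\det Y_2\ge\log\det A-8b^2M$. By concavity,
$$\log\det Y\ge\log\det A-4b^2M.$$

Now apply the inequality $\operatorname{tr}(\Theta Y)-\log\det(\Theta Y)\ge p$. Since $Y$ and $A$ have the same diagonal blocks,
$$-\log\det\Theta\ge\sum_a\big\{|C_a|+\log\det A_a-\operatorname{tr}(A_a\Theta_a)\big\}-\sum\nolimits_\times Y_{ij}\Theta_{ij}-4b^2M. \tag{2.7}$$

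*Step 3: the trace.* Let $D$ be diagonal, with $D_{ii}=q_a$ for $i\in C_a$. Since $DSD\succeq0$, we have $\operatorname{tr}(DSD\Theta)\ge0$. Subtracting this quantity gives
$$\operatorname{tr}(S\Theta)\ge\sum_a(1-q_a^2)\operatorname{tr}(S_a\Theta_a)+\sum\nolimits_\times(1-D_{ii}D_{jj})S_{ij}\Theta_{ij}. \tag{2.8}$$
Insert (2.7) and (2.8) into the left side of (2.3). The resulting lower bound consists of $-4b^2M$, one term for each block, and one term for each ordered pair in different blocks.

*Step 4: the block terms.* Evaluating $f_a$ at $I/(\sigma+\alpha)$ gives $f_a^*\le|C_a|\{1+\log(\sigma+\alpha)\}$. Consequently, for all $X\succ0$,
$$f_a(X)-\operatorname{tr}(S_aX)\ge|C_a|(1+\log\alpha)\ge f_a^*-kL.$$
The term for a light block is therefore
$$(1-q_a^2)f_a(\Theta_a)+q_a^2\{f_a(\Theta_a)-\operatorname{tr}(S_a\Theta_a)\}\ \ge\ f_a^*-kLq_a^2.$$
Since $\alpha b/2=kL$, the term for a heavy block is at least
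$$|C_a|\{1+\log(\alpha/2)\}+\frac\alpha2\operatorname{tr}\Theta_a\ >\ |C_a|\{1+\log(\alpha/2)+L\}\ >\ f_a^*.$$

*Step 5: the pair terms.* Let $i\in C_a$ and $j\in C_c$ with $a<c$. The terms for $(i,j)$ and $(j,i)$ are equal. Since $|S_{ij}|\le\tau$, each is at least
$$\big(n_{ij}+\tau q_aq_c-u_{ij}-2|E_{ij}|\big)\,|\Theta_{ij}|.$$
The Cauchy–Schwarz inequality and (2.6) give $2|E_{ij}|\le2b\sqrt{\nu_a\nu_c}\le\tau q_aq_c/2$. We check that the expression in parentheses is at least $n_{ij}/2$.

- If $h_a\le\tau$, then $q_a^2$ and $q_c^2$ are both at least $h_a/\tau$, so $\tau q_aq_c/2\ge h_a/2$. The claim follows from $u_{ij}\le(n_{ij}+h_a)/2$.
- If $h_a>\tau$ and $c$ is heavy, then $q_a=q_c=1$, $E_{ij}=0$, and $u_{ij}\le\tau$.
- If $h_a>\tau$ and $c$ is light, then $q_a=q_c=1$ and $a$ is also light. Hence $|\Theta_{ij}|\le b$ and $u_{ij}\le b/\gamma\le\tau/2$.

As $|\Theta_{ij}|\ge\gamma u_{ij}$, the pair terms sum to at least $\gamma M/2$.

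*Step 6: conclusion.* By (2.6), the left side of (2.3) is at least
$$\sum_af_a^*+M\Big(\frac\gamma2-4b^2-\frac{20kLb}{\tau}\Big)=\sum_af_a^*+\frac{\gamma-\gamma_0(k,\tau)}2\,M.$$
This proves (2.3). Equality requires that $M=0$ and that no block is heavy. In that case every $h_a$ is zero by Step 1, so $n_{ij}=2u_{ij}$ and $0=M=4\sum u_{ij}^2$. Thus $\Theta$ is block diagonal. □

Our main result follows.

**Theorem 2.** *Let $P$ be $\gamma$-admissible, let $\Theta$ be any stationary point of (1.1), and let $\tau$ be a real number in the nonempty interval $[\tau_-,\tau_+]$. Assume either that $\gamma=\infty$, or that $\tau>0$ and $\gamma>\gamma_0(k,\tau)$. Then $\Theta$ is block diagonal with blocks $C_1,\dots,C_K$ if and only if*
$$|S_{ij}|\le\tau\quad\text{whenever $i$ and $j$ lie in different blocks.} \tag{2.9}$$

**Proof:** If $\Theta$ is block diagonal, so is its inverse. Across the blocks, (2.1) then gives $|S_{ij}|=|Z_{ij}|\le\tau_-\le\tau$. This direction needs no assumption on $\gamma$.

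Conversely, assume (2.9). As in the local linear approximation of Zou and Li (2008), pass to the weighted lasso objective
$$G(X)=\ell(X)+\sum_{i\ne j}|Z_{ij}||X_{ij}|.$$
This function is convex, and $\Theta$ satisfies its optimality conditions by (2.1) and Lemma 1. Let $P_a$ be the part of its penalty inside $C_a$. Comparing $\Theta$ with block diagonal matrices gives $G(\Theta)\le\sum_af_a^*$.

Since $\tau\le\tau_+$, all $i\ne j$ satisfy
$$|Z_{ij}||\Theta_{ij}|\ge\big(\tau|\Theta_{ij}|-\Theta_{ij}^2/\gamma\big)_+ .$$
For finite $\gamma$, Theorem 1 now shows that $\Theta$ is block diagonal. For $\gamma=\infty$, the same bound and (2.9) give
$$G(\Theta)\ge\sum_af_a(\Theta_a)+\log\frac{\prod_a\det\Theta_a}{\det\Theta}.$$
By Fischer's determinant inequality, the last term is positive unless $\Theta$ is block diagonal. □

Let $\Pi(\tau)$ be the partition into connected components of the graph with edge set $\{(i,j):i\ne j,\ |S_{ij}|>\tau\}$.

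**Corollary 1.**

*(a) For every $\infty$-admissible penalty, the components of the solution are $\Pi(\tau)$ for each real $\tau\in[\tau_-,\tau_+]$.*

*(b) Let $P(x)=\sum_e\rho(|x_e|)$ be $\gamma$-admissible, with $\lambda=\rho'(0+)>0$. Let $k$ be the largest block size in $\Pi(\lambda)$, and suppose that $\gamma>\gamma_0(k,\lambda)$. Then (1.1) has exactly one stationary point. It is the global solution, and its components are $\Pi(\lambda)$.*

**Proof:** Sufficiency in Theorem 2 shows that the components of a stationary point refine $\Pi(\tau)$, and necessity shows the reverse. In (b), Lemma 1 allows $\tau=\lambda$ at every stationary point.

It remains to prove uniqueness in (b). Each block $\Theta_a$ of a stationary point is stationary for the problem formed from $S_a$. By (2.1) and Lemma 1,
$$|C_a|=\operatorname{tr}\{(S_a+\alpha I+Z_a)\Theta_a\}\ge\alpha\operatorname{tr}\Theta_a.$$
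On the convex set $\{X\succ0:\operatorname{tr}X\le k/\alpha\}$, the function $-\log\det X$ is strongly convex in the Frobenius norm with modulus $\alpha^2/k^2>1/\gamma$. The block objective is thus strictly convex there, and has at most one stationary point in that set. □

The case $\rho(t)=\lambda t$, $\gamma=\infty$ is the theorem of Witten, Friedman, and Simon (2011). The hypothesis in (b) can be checked from $S$ before anything is fitted. For standardized data with $\alpha=\lambda$, it reads
$$\gamma>112\,k^2\{1+\log(1+1/\lambda)\}^2/\lambda^2 .$$

To illustrate (a), take the SLOPE penalty $P(x)=\sum_r\lambda_r|x|_{(r)}$, with both the weights and the magnitudes in decreasing order. Suppose that the solution has $s$ edges, where $0<s<p(p-1)/2$. Moving one coordinate at a time gives $\tau_-\le\lambda_{s+1}\le\lambda_s\le\tau_+$. So the components are exactly $\Pi(\lambda_s)$, and $\Pi(\lambda_s)=\Pi(\lambda_{s+1})$.

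Theorem 1 also applies to penalties that are strongly concave or discontinuous.

**Corollary 2.** *Let $P(x)=\sum_e\rho(|x_e|)$, where $\rho$ is concave and nondecreasing on $[0,\infty)$, $\rho(0)=0$, and $\rho\not\equiv0$. Put*
$$t_0=29\alpha b^2,\qquad \tau=\min\{\alpha,\ \rho(t_0)/t_0\}>0.$$
*If (2.9) holds, then every solution of (1.1) is block diagonal with blocks $C_1,\dots,C_K$.*

**Proof:** Take $\gamma=t_0/\tau$, which exceeds $\gamma_0(k,\tau)$ because $\tau\le\alpha$. Concavity gives $\rho(t)\ge\tau t$ for $t\le t_0$, while $\tau t-t^2/\gamma\le0$ for $t\ge t_0$. Apply Theorem 1 with $P_a$ equal to the penalty inside $C_a$. Every matrix that is not block diagonal has objective value greater than $\sum_af_a^*$, which is the infimum over block diagonal matrices. □

## 3. TWO ALGORITHMS

For separable penalties, the blocks are known in advance.

**Algorithm 1** Separable penalties, based on Corollaries 1(b) and 2

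1. Choose a bound $k$ on the block size.
2. If $P$ is $\gamma$-admissible with $\gamma>\gamma_0(k,\lambda)$, put $\tau=\lambda$. Otherwise, for concave $\rho$, take $\tau$ from Corollary 2.
3. Compute $\Pi(\tau)$. If a block has more than $k$ variables, increase $k$ and return to Step 2.
4. Solve (1.1) globally on each block, and return the direct sum of the results.

Each pass through Step 3 takes $O(p^2)$ operations. In the first case of Step 2, each block problem is convex on the set used in the proof of Corollary 1. For the $\ell_0$ penalty, a block can be solved by trying each of its graphs. Thus at most $p\,2^{k(k-1)/2}$ convex fits of dimension at most $k$ give a certified global solution, in place of a search over $2^{p(p-1)/2}$ graphs.

For a nonseparable convex penalty, the threshold depends on the solution. Corollary 1(a) nevertheless confines the partition to one nested sequence, which can be searched from its cheap end.

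**Algorithm 2** Symmetric convex penalties, based on Corollary 1(a)

1. Starting from singletons, scan the pairs in decreasing order of $|S_{ij}|$, and merge the blocks of $i$ and $j$ whenever they differ. Record each partition $\Pi$ and its cost $c(\Pi)=\sum_{C\in\Pi}|C|^3$.
2. For $B=p,2p,4p,\dots$:
   - (a) take the last recorded partition with $c(\Pi)\le B$;
   - (b) minimize (1.1) over matrices that are block diagonal for $\Pi$;
   - (c) return the minimizer if it satisfies (2.1).

By convexity, any returned matrix is the solution. Let $c^*$ be the cost of the solution's own partition. That partition is among those recorded, so the algorithm stops no later than the first $B\ge c^*$. It therefore makes at most $2+2\log_2p$ trials, whose costs sum to less than $4c^*$.

The penalty still couples the blocks in Step 2(b), but the log determinant and its gradient take only $O\{c(\Pi)\}$ operations. For SLOPE, $z\in\partial P(x)$ holds exactly when $z^Tx=P(x)$ and $\sum_{r\le m}|z|_{(r)}\le\sum_{r\le m}\lambda_r$ for all $m$. So Step 2(c) amounts to a sort. If a fit is charged the cost of its dense linear algebra, as in Witten, Friedman, and Simon (2011), the total is
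$$O\Big(p^2\log^2p+\sum_a|C_a|^3\Big),$$
where the $C_a$ are the components of the solution. Apart from the logarithms, this matches their bound for the lasso penalty.

## 4. SHARPNESS RESULTS

The constant $\gamma_0$ is free of $p$ but grows with $k$. We now show that this growth cannot be removed.

**Proposition 1.** *Let $0<\tau\le1/2$, $k\ge3$, and $\gamma<(k-2)^2/\{64(1+\alpha)^6\}$. There are a correlation matrix with two blocks of size $k$ satisfying (2.9), and weighted $\ell_1$ penalties $P_1,P_2$, for which (2.3) fails. Hence the order $k^2$ in Theorem 1 is optimal for fixed $\alpha$ and $\tau$.*

**Proof:** Put $m=k-2$ and $d=1+\alpha$. Let $S_1=S_2$ be the covariance matrix of two hubs $X_1,X_2$ and $m$ leaves $(X_1+X_2)/2+\varepsilon_l/\sqrt2$, where $X_1,X_2,\varepsilon_l$ are independent standard normal variables. For $v=e_1-e_2$ we have $S_1v=v$. Take the off-diagonal block of $S$ to be $\tau vv^T$. Then $S\succeq0$, because $2\tau\le1$.

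Inside each block, leave the hub–leaf pairs unpenalized, and give every other pair the $\ell_1$ weight $d+1$. Let $W$ maximize the determinant among positive definite matrices that agree with $S_1+\alpha I$ on the diagonal and on the hub–leaf pairs. On all other pairs, $W^{-1}$ vanishes and $|(W-S_1)_{ij}|\le d+1$. Thus $W^{-1}$ minimizes $f_1=f_2$.

For a given $y=W_{12}$, the determinant is largest when the leaves are conditionally independent given the hubs. It then equals
$$(d^2-y^2)\Big\{d-\frac1{2(d+y)}\Big\}^m.$$
Setting the derivative in $y$ to zero gives
$$\mu:=d-y=\frac{2y\{2d(d+y)-1\}}m\le\frac{8d^3}m,\qquad v^TWv=2\mu.$$

Equality holds in (2.3) at $W^{-1}\oplus W^{-1}$. Insert the off-diagonal block $-tvv^T$, with $t>0$ small. The left side changes by
$$-\log(1-4\mu^2t^2)-8\tau t+8(\tau t-t^2/\gamma)=(4\mu^2-8/\gamma)t^2+O(t^4).$$
This is negative, since $\gamma<1/\mu^2$. □

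Proposition 1 uses different penalties within and between the blocks. The next example uses one penalty throughout.

**Proposition 2.** *Take MCP with $\alpha=\lambda\le1/5$ and any finite $\gamma$. If $k-2\ge\max(128\gamma\lambda,\ 11/\lambda)$, there is an $S\succeq0$ with $\sigma\le3$ and two blocks of size $k$ such that $|S_{ij}|\le\lambda$ across the blocks, yet some stationary point is not block diagonal.*

**Proof:** Put $m=k-2$ and $r=1+m/16$. The first block consists of hubs $U+\delta$ and $U-\delta$, and leaves $U/4+\varepsilon_l$ for $l\le m$. The second is a primed copy. The pair $(\delta,\delta')$ is Gaussian, with variances $4/(3r)$ and correlation $1/2$. The variables $U,U',\varepsilon_l,\varepsilon_l'$ are standard normal, and are independent of each other and of this pair.

Let $W$ be the covariance matrix of all hubs and leaves. The quadratic form of $\Theta=W^{-1}$ is
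$$U^2+U'^2+\sum_l(\varepsilon_l^2+\varepsilon_l'^2)+r(\delta^2-\delta\delta'+\delta'^2).$$
Within a block, the hub–leaf entries of $\Theta$ are $-1/8$, and all other off-diagonal entries vanish. Between the blocks, the only nonzero entries are the four joining hubs. They have magnitude $r/8\ge\gamma\lambda$, where $\rho'=0$.

Let $w=\rho'(1/8)\in[0,\lambda]$. Within each block, let $Z$ equal $\lambda$ on the hub–hub pair, $-w$ on hub–leaf pairs, and $-\lambda$ on pairs of distinct leaves. Let $Z$ vanish elsewhere, and put $S=W-\lambda I-Z$. Then (2.1) holds, $\sigma\le3$, and across the blocks $|S_{ij}|\le2/(3r)\le\lambda$.

Finally, $S$ is the covariance matrix of hubs $V\pm\delta$ and leaves $T+\sqrt{1-2\lambda}\,\varepsilon_l$, together with their primed copies. Here $(V,T)$ and $(V',T')$ are independent of each other and of the other variables, and each has covariance
$$\begin{pmatrix}1-\lambda&1/4+w\\ 1/4+w&1/16+\lambda\end{pmatrix}.$$
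The determinant of this matrix is at least $\lambda(7/16-2\lambda)>0$, so $S\succeq0$. □

## 5. DISCUSSION

Exact thresholding requires neither a separable penalty nor a convex one. Convexity and symmetry among the edges force the components to be single linkage clusters. A different clustering of the variables, as sought by Tan, Witten, and Shojaie (2015), therefore cannot be obtained from another penalty of that kind. For nonconvex penalties, the concavity that the rule tolerates is governed by the size of the blocks, however many blocks there are.

The nonconvex results have three limitations. They require a positive diagonal penalty. Their constants are large, so with customary SCAD and MCP settings one will generally have only the smaller safe threshold of Corollary 2. Also, although the order $k^2$ is optimal in Theorem 1, for a single MCP penalty Theorem 2 and Proposition 2 place the required order of $\gamma$ only between $k$ and $k^2$.
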